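# A short proof of logarithmic agent regret for distributed online second-order dynamics over switching graphs

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper gives a short, self-contained proof of a theorem of Mateos-Núñez and Cortés: online subgradient descent with proportional-integral disagreement feedback has logarithmic agent regret over switching connected graphs. The proof uses one inequality for the average of the estimates twice. Evaluated at the origin, it shows that the agents enter a fixed ball and stay there. Evaluated at the competing decision, it telescopes to the regret bound. The argument also sharpens the statement. The bound is uniform in the competing decision, and strong convexity is needed only on an explicit ball that depends on neither the network nor the initial conditions.**

## I. Introduction

In distributed online optimization, agents commit to decisions before the costs are known, and each of them later sees only its own share of the cost. Regret analysis is easiest when the decisions are projected onto a compact set on which the costs are strongly convex. Without projections there is an extra difficulty. A function with bounded subgradients can be strongly convex only on a bounded set, and nothing forces the decisions, or the point they compete with, to lie in that set. This paper shows that one elementary observation about subgradients handles both.

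*Literature review:* Online gradient descent is due to Zinkevich [3]. The telescoping argument that gives logarithmic regret under strong convexity is due to Hazan, Agarwal and Kale [4]. The work [5] obtains logarithmic agent regret for a distributed algorithm with projections, and [6] surveys the area. The projection-free algorithm studied here was proposed by Mateos-Núñez and Cortés [1], building on the saddle-point dynamics of [7], [8]. Their analysis goes through an auxiliary network regret, a spectral decomposition of the second-order disagreement matrices, an input-to-state stability estimate, and a bound on the whole trajectory. Three of its steps are stated without proof.

The journal article [2] supplies proofs in the more general setting of jointly connected digraphs. As we recall it, that work decouples the consensus dynamics by a constant change of variables, and bounds the trajectories through a geometric study of cones that contain the subgradients ("β-centrality").

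Several of our ingredients are borrowed. The change of variables in Lemma V.3 is the diagonalization of [1], [2] written in coordinates. The idea that subgradient steps push distant estimates inward is also in [2]. Tracking the network average goes back at least to [9], and Lemma V.1 is a standard estimate, cf. [10, Lemma 2]. Proposition V.5 follows the usual Lyapunov drift pattern for ultimate boundedness.

*Statement of contributions:* We prove [1, Theorem IV.1] from the definitions, for the full range of parameters and arbitrary initial conditions. The main simplification is in the treatment of the unbounded domain. A few lines show that every local cost increases radially outside an explicit ball. This fact reduces the problem to competing decisions inside the ball. Inserted into the inequality already needed for the regret, it also drives the estimates into the ball. Consequently, the proof needs no cone geometry, no network regret, and no bounds on products of nonsymmetric matrices. It also removes the term $\|u\|^2$ from the bound in [1]. We do not treat the directed graphs of [2].

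*Organization:* Section II fixes notation and Section III defines agent regret. Section IV states the algorithm and the theorem, Section V contains the proof, and Section VI concludes.

## II. Preliminaries

This section lists the elementary facts used below.

*Linear algebra:* We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. We let $\mathcal B_r:=\{x\in\mathbb R^d:\|x\|\le r\}$. The all-ones vector in $\mathbb R^N$ is $\mathbb 1$, and $P:=\mathrm I-\frac1N\mathbb 1\mathbb 1^\top$ is the orthogonal projection onto $\mathbb 1^\perp$.

*Convex functions:* A convex function $f:\mathbb R^d\to\mathbb R$ has a nonempty set of subgradients $\partial f(x)$ at every point. If all its subgradients have norm at most $H$, then $f$ is $H$-Lipschitz. We call $f$ $p$-strongly convex on a convex set $\mathcal C$ if

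$$f(y)\ge f(x)+\langle g,y-x\rangle+\tfrac p2\|y-x\|^2\qquad\text{for all }x,y\in\mathcal C,\ g\in\partial f(x).\tag{1}$$

Exchanging $x$ and $y$ and adding the two inequalities gives

$$\langle g-h,x-y\rangle\ge p\|x-y\|^2\qquad\text{for all }x,y\in\mathcal C,\ g\in\partial f(x),\ h\in\partial f(y).\tag{2}$$

With $p=0$, both (1) and (2) hold on all of $\mathbb R^d$.

*Graph theory:* A weighted undirected graph on $\{1,\dots,N\}$ with adjacency matrix $\mathsf A$ has Laplacian $\mathsf L:=\operatorname{diag}(\mathsf A\mathbb 1)-\mathsf A$. This matrix is symmetric and positive semidefinite, and $\mathsf L\mathbb 1=0$, so it commutes with $P$. If the graph is connected, the eigenvalues of $\mathsf L$ on $\mathbb 1^\perp$ are exactly its nonzero eigenvalues.

## III. Problem statement

There are $N$ agents and $T$ rounds. In round $t$, agent $i$ selects an estimate $x_t^i\in\mathbb R^d$ and then learns a convex cost $f_t^i:\mathbb R^d\to\mathbb R$. It can exchange information with its neighbors in a weighted graph $\mathcal G_t$, which has weights $\mathsf a_{ij,t}$ and Laplacian $\mathsf L_t$. The regret of agent $j$ against a competing decision $u\in\mathbb R^d$ is

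$$\mathcal R^j_T(u):=\sum_{t=1}^T\sum_{i=1}^N\big(f_t^i(x_t^j)-f_t^i(u)\big).$$

The goal is to bound this quantity by a multiple of $1+\log T$. Our estimates hold for every admissible sequence of costs and graphs, so an adversary may choose these adaptively.

## IV. Second-order dynamics for online distributed optimization

The algorithm of [1] gives agent $i$ an auxiliary state $z_t^i\in\mathbb R^d$. From arbitrary initial states, the agent picks any $g_t^i\in\partial f_t^i(x_t^i)$ and updates

$$\begin{aligned}
x_{t+1}^i&=x_t^i+\sigma\sum_{j=1}^N\mathsf a_{ij,t}\big(a(x_t^j-x_t^i)+z_t^j-z_t^i\big)-\eta_tg_t^i,\\
z_{t+1}^i&=z_t^i-\sigma\sum_{j=1}^N\mathsf a_{ij,t}(x_t^j-x_t^i).
\end{aligned}$$

Let $X_t,Z_t,G_t\in\mathbb R^{N\times d}$ have $i$th rows $x_t^i,z_t^i,g_t^i$, respectively. The update then reads

$$X_{t+1}=X_t-\sigma\mathsf L_t(aX_t+Z_t)-\eta_tG_t,\qquad Z_{t+1}=Z_t+\sigma\mathsf L_tX_t.\tag{3}$$

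For $a>2$, let $\mu_\pm:=\frac a2\pm\sqrt{(\frac a2)^2-1}$ be the two positive roots of $\mu^2=a\mu-1$.

**Theorem IV.1. (Logarithmic agent regret):** Fix $H,p>0$, $R\ge0$, and

$$r>R+\sqrt{HR/p}.\tag{4}$$

Suppose that each $f_t^i$ is convex on $\mathbb R^d$, has subgradients of norm at most $H$, has a minimizer in $\mathcal B_R$, and is $p$-strongly convex on $\mathcal B_r$. Suppose that each $\mathcal G_t$ is connected and that the nonzero eigenvalues of $\mathsf L_t$ lie in $[\underline\Lambda,\overline\Lambda]\subset(0,\infty)$. Run (3) with

$$\eta_t=\frac1{pt},\qquad a>2,\qquad 0<\sigma<\frac2{\mu_+\overline\Lambda}.$$

Then, for all $j\in\{1,\dots,N\}$ and $u\in\mathbb R^d$,

$$\mathcal R^j_T(u)\le C(1+\log T),\tag{5}$$

where $C$ depends only on $H,p,R,r,N,a,\sigma,\underline\Lambda,\overline\Lambda$ and the initial states.

Since (5) implies the bound $C(\|u\|^2+1+\log T)$, this contains [1, Theorem IV.1].

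**Remark IV.2. (The region of strong convexity):** The statement in [1] asks for strong convexity on a "sufficiently large set", and (4) makes this explicit. The size of the set matters, because (2) at two antipodal points of $\mathcal B_r$ forces $r\le H/p$. In [1] the set is a ball containing the entire trajectory, a requirement that cannot be met if even one estimate has norm greater than $H/p$. Condition (4) places no restriction on the trajectory. For example, if $H>4pR$, then $r=H/p-R$ satisfies (4), and the hypotheses hold for all costs of the form

$$f(x)=\begin{cases}\frac p2\|x-m\|^2,&\|x-m\|\le H/p,\\[2pt] H\|x-m\|-\frac{H^2}{2p},&\text{otherwise},\end{cases}\qquad m\in\mathcal B_R.\tag{6}$$

## V. Regret analysis

The hypotheses of Theorem IV.1 are in force throughout this section, and $t$ ranges over $\{1,\dots,T\}$. Define the averages and the disagreement

$$\bar x_t:=\frac1N\sum_{i=1}^Nx_t^i,\qquad\bar g_t:=\frac1N\sum_{i=1}^Ng_t^i,\qquad\delta_t:=\max_i\|x_t^i-\bar x_t\|.$$

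Since $\mathbb 1^\top\mathsf L_t=0$, averaging the rows of (3) gives

$$\bar x_{t+1}=\bar x_t-\frac{\bar g_t}{pt},\qquad\|\bar g_t\|\le H.\tag{7}$$

In particular, $\|\bar x_t\|\le M(t):=\|\bar x_1\|+\frac Hp(1+\log t)$. The proof has three steps.

- Section V-A bounds the regret in terms of the disagreement and the time at which the estimates enter $\mathcal B_r$.
- Section V-B shows that $\delta_t=\mathcal O(1/t)$.
- Section V-C bounds the entry time independently of $T$ and completes the proof.

### A. Bound on agent regret in terms of the disagreement

We begin with the inequality that will be used twice.

**Lemma V.1. (One-step inequality):** For every $u\in\mathbb R^d$,

$$\frac1N\sum_{i=1}^N\langle g_t^i,x_t^i-u\rangle\le\frac{pt}2\big(\|\bar x_t-u\|^2-\|\bar x_{t+1}-u\|^2\big)+\frac{H^2}{2pt}+H\delta_t.\tag{8}$$

*Proof.* The left side is at most $\langle\bar g_t,\bar x_t-u\rangle+H\delta_t$. Expanding $\|\bar x_{t+1}-u\|^2$ by means of (7) gives

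$$\langle\bar g_t,\bar x_t-u\rangle=\frac{pt}2\big(\|\bar x_t-u\|^2-\|\bar x_{t+1}-u\|^2\big)+\frac{\|\bar g_t\|^2}{2pt}.\qquad\square$$

**Lemma V.2. (Regret given an entry time):** Let $u\in\mathcal B_r$, and suppose that $x_t^i\in\mathcal B_r$ for all $i$ and all $t\ge\tau$. Then

$$\frac1N\mathcal R_T^j(u)\le\frac p2\sum_{t<\tau}\|\bar x_t-u\|^2+\sum_{t=1}^T\Big(\frac{H^2}{2pt}+3H\delta_t\Big).\tag{9}$$

*Proof.* Put $q_t:=\|\bar x_t-u\|^2$. Let $\chi_t:=1$ for $t\ge\tau$ and $\chi_t:=0$ otherwise. The Lipschitz property gives $f_t^i(x_t^j)\le f_t^i(x_t^i)+2H\delta_t$. Using (1) for $t\ge\tau$ and plain convexity for $t<\tau$, we get

$$f_t^i(x_t^j)-f_t^i(u)\le2H\delta_t+\langle g_t^i,x_t^i-u\rangle-\chi_t\frac p2\|x_t^i-u\|^2.$$

Average over $i$, and apply (8) and Jensen's inequality $\frac1N\sum_i\|x_t^i-u\|^2\ge q_t$. This yields

$$\frac1N\sum_{i=1}^N\big(f_t^i(x_t^j)-f_t^i(u)\big)\le\frac p2\big((t-1)q_t-tq_{t+1}\big)+(1-\chi_t)\frac p2q_t+\frac{H^2}{2pt}+3H\delta_t.$$

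On summing over $t$, the first term on the right telescopes to $-\frac p2Tq_{T+1}\le0$. $\square$

### B. Bound on the disagreement

The second-order dynamics splits into two first-order consensus iterations, each of which contracts the disagreement at every step.

**Lemma V.3. (Decay of the disagreement):** Let $\rho:=\max\{|1-\sigma\mu_-\underline\Lambda|,\,|1-\sigma\mu_+\overline\Lambda|\}$. Then $\rho<1$, and $\delta_t\le\Delta/t$ with

$$\Delta:=\frac{a\|X_1\|+2\|Z_1\|+2a\sqrt N H/p}{(\mu_+-\mu_-)(1-\rho)^2}.$$

*Proof.* We have $\rho<1$ because $0<\sigma\mu_-\underline\Lambda\le\sigma\mu_+\overline\Lambda<2$. For $\mu\in\{\mu_+,\mu_-\}$, set $W_t^\mu:=P(\mu X_t+Z_t)$. Since $a\mu-1=\mu^2$, the dynamics (3) gives

$$W^\mu_{t+1}=(\mathrm I-\sigma\mu\mathsf L_t)W^\mu_t-\frac{\mu}{pt}PG_t.$$

The columns of $W_t^\mu$ lie in $\mathbb 1^\perp$, where the symmetric matrix $\mathrm I-\sigma\mu\mathsf L_t$ has all its eigenvalues in $[-\rho,\rho]$. Hence $\|W^\mu_{t+1}\|\le\rho\|W^\mu_t\|+\mu\sqrt NH/(pt)$, and by iteration

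$$\|W_t^\mu\|\le\rho^{t-1}\|W_1^\mu\|+\frac{\mu\sqrt NH}p\sum_{k=1}^{t-1}\frac{\rho^{k-1}}{t-k}.\tag{10}$$

Now $\frac t{t-k}\le1+k\le2k$ for $1\le k<t$, and $t\rho^{t-1}\le\sum_{k\ge1}k\rho^{k-1}=(1-\rho)^{-2}$. Therefore

$$t\|W_t^\mu\|\le\frac{\mu\|X_1\|+\|Z_1\|+2\mu\sqrt NH/p}{(1-\rho)^2}.$$

The claim follows from $\delta_t\le\|PX_t\|$, the identity $(\mu_+-\mu_-)PX_t=W_t^{\mu_+}-W_t^{\mu_-}$, and $\mu_++\mu_-=a$. $\square$

### C. Bound on the entry time and proof of the theorem

By (4), we can write $r=R+\sqrt{HR/p}+3\varepsilon$ with $\varepsilon>0$. Set $s:=r-2\varepsilon$. The next result concerns the costs alone.

**Lemma V.4. (Radial growth of the costs):** Let $f$ be any of the $f_t^i$, let $\|x\|\ge s$, and let $y:=sx/\|x\|$. Then

$$f(y)\le f(x)\qquad\text{and}\qquad\langle g,x\rangle\ge p\varepsilon^2\quad\text{for all }g\in\partial f(x).$$

*Proof.* Let $m\in\mathcal B_R$ minimize $f$, so that $0\in\partial f(m)$. Both $y$ and $m$ lie in $\mathcal B_r$. By (2), every $h\in\partial f(y)$ satisfies

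$$\langle h,y\rangle\ge p\|y-m\|^2+\langle h,m\rangle\ge p(s-R)^2-HR\ge p\varepsilon^2.$$

This settles the case $x=y$. Otherwise $x=\theta y$ with $\theta>1$, and $f(x)\ge f(y)+(\theta-1)\langle h,y\rangle\ge f(y)$. Moreover, $\langle g-h,x-y\rangle\ge0$ gives $\langle g,y\rangle\ge\langle h,y\rangle$, so $\langle g,x\rangle=\theta\langle g,y\rangle\ge p\varepsilon^2$. $\square$

We now use (8) for the second time, with $u=0$.

**Proposition V.5. (Entry into the region of strong convexity):** There is an integer $\tau\ge1$, depending only on the quantities listed after (5), such that $x_t^i\in\mathcal B_r$ for all $i$ and all $t\ge\tau$.

*Proof.* Let $t_0$ be the least positive integer such that

$$\frac{H^2/(2p)+H\Delta}{t_0}\le\frac{p\varepsilon^2}2\qquad\text{and}\qquad\frac{\Delta+H/p}{t_0}\le\varepsilon,$$

and let $t\ge t_0$. If $\|x_t^i\|\ge s$ for all $i$, then (8) with $u=0$ and Lemmas V.3 and V.4 give

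$$p\varepsilon^2\le\frac{pt}2\big(\|\bar x_t\|^2-\|\bar x_{t+1}\|^2\big)+\frac{p\varepsilon^2}2.$$

If instead $\|x_t^i\|<s$ for some $i$, then (7) and Lemma V.3 give $\|\bar x_{t+1}\|\le s+\frac\Delta t+\frac H{pt}\le r-\varepsilon$. In both cases,

$$\|\bar x_{t+1}\|^2\le\max\Big\{(r-\varepsilon)^2,\ \|\bar x_t\|^2-\frac{\varepsilon^2}t\Big\}.$$

By induction and the bound $\sum_{k=t_0}^{t-1}\frac1k\ge\log\frac t{t_0}$,

$$\|\bar x_t\|^2\le\max\Big\{(r-\varepsilon)^2,\ M(t_0)^2-\varepsilon^2\log\frac t{t_0}\Big\}\qquad\text{for }t\ge t_0.$$

For $t\ge\tau:=\lceil t_0\exp(M(t_0)^2/\varepsilon^2)\rceil$, the second entry of the maximum is nonpositive. Hence $\|x_t^i\|\le(r-\varepsilon)+\Delta/t\le r$. $\square$

*Proof of Theorem IV.1.* If $\|u\|>s$, replace $u$ by $su/\|u\|$. By Lemma V.4, this increases none of the values $f_t^i(u)$, so it does not decrease the regret. We may therefore assume that $u\in\mathcal B_r$. Apply Lemma V.2 with the time $\tau$ of Proposition V.5. Using $\delta_t\le\Delta/t$ and $\sum_{t=1}^T\frac1t\le1+\log T$, we obtain

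$$\mathcal R_T^j(u)\le\frac{Np}2(\tau-1)\big(M(\tau)+r\big)^2+N\Big(\frac{H^2}{2p}+3H\Delta\Big)(1+\log T),\tag{11}$$

which implies (5). $\square$

**Remark V.6. (Comparison of constants with [1]):** The following observations are not needed for the proof.

(i) Summing (10) over $t$, instead of using $\delta_t\le\Delta/t$, gives

$$\sum_{t=1}^T\delta_t\le\frac{a\|X_1\|+2\|Z_1\|+a\sqrt N(H/p)(1+\log T)}{(\mu_+-\mu_-)(1-\rho)}.$$

By (9), the coefficient of $\log T$ can then be taken of order $N^{3/2}H^2/(p(1-\rho))$ for fixed $a$, as in [1, Proposition V.5].

(ii) If the estimates never leave $\mathcal B_r$, which is the situation considered in [1], then Lemma V.2 applies with $\tau=1$ and the first term of (11) vanishes.

(iii) In general that term is very large, and $C$ must grow at least exponentially with the initial condition. To see this, give every agent the cost (6) with $m=0$, and start from $x_1^i=x$ and $z_1^i=0$, where $\|x\|\ge2H/p$. The agents remain in agreement. By (7), their estimates have norm at least $H/p$ up to time $T=\lfloor e^{p\|x\|/H-2}\rfloor$, so $\mathcal R^j_T(0)\ge NH^2T/(2p)$.

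(iv) The learning rates $1/(\tilde pt)$ with $0<\tilde p\le p$, also mentioned in [1], are covered with the same $r$. Keep $\varepsilon$, $s$ and Lemma V.4 unchanged, and write $\tilde p$ for $p$ in the rest of the proof.

## VI. Conclusions

We have derived the logarithmic regret theorem of [1] from a one-step inequality for the average estimate, a contraction for the disagreement, and the radial growth of the costs. The resulting bound is uniform in the competing decision and allows the agents to start outside the region of strong convexity. The network enters the argument only through (7) and the estimate $\delta_t\le\Delta/t$. The same proof therefore applies to any coordination scheme with these two properties.
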